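# Sharp bounds on the bias from omitting failed moves in the Curveball algorithm and the switching method

Claude

*Autonomous unpublished manuscript*

The Curveball algorithm and the switching method sample uniformly from the binary matrices with fixed row and column sums, provided that failed moves are counted as steps. If each step is instead chosen uniformly among the row pairs that can trade, or among the available switches, the sample is in general biased. We determine the worst-case order of this bias. For all row and column sums, with no other constraint on the entries, the total variation distance between the stationary and uniform distributions is $O(n_*^{-1/4})$ for the Curveball algorithm and $O((n_*+m_*)^{-1/4})$ for the switching method. Here $n_*$ and $m_*$ are the numbers of rows and columns that are not determined by the sums. The implied constants are absolute, and the exponent $1/4$ is optimal for both algorithms.

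## I. INTRODUCTION

Random binary matrices with fixed row and column sums are a standard null model in ecology and network science. They are usually generated by a Markov chain. The switching method exchanges entries in a $2\times2$ submatrix [1], and the Curveball algorithm lets two rows trade many entries at once [2].

Both chains can spend most of their steps on moves that fail, and it is tempting to skip these. For the switching method, doing so gives the "sequential swap" or "accept-all" algorithm, which is known to be biased [3–6]. Strona *et al.* [2] suggested that the Curveball algorithm is unaffected. Carstens [7] proved that the original algorithm samples uniformly, but refuted this suggestion with an example on 15 matrices.

Such examples do not tell us how large the bias can be for large matrices. Numerical studies of the sequential swap have often found it to be small [8,9]. Coolen, De Martino, and Annibale [10] and Roberts and Coolen [11] gave sufficient conditions for it to be negligible in loopless networks. For $N$ nodes their conditions have the form $k_{\max}\langle k^2\rangle\ll N\langle k\rangle^2$, which excludes dense networks and those with very large hubs. Their method is to show that *every* state has nearly the same number of moves, and this is false for general row and column sums. We know of no bound that tends to zero for arbitrary sums, for either algorithm.

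In this paper we prove such bounds. The bias is at most of the order of the inverse fourth root of the mean number of available moves, and this order is attained. The sums may be sparse, dense, heavy-tailed, or nearly nested. We do not allow forbidden entries, so the results cover bipartite networks and directed networks in which self-loops are permitted.

The proof shows that the number of available moves is concentrated. Its starting point is a three-row inequality of Fu, Qin, and Wang [12], who used it to prove that both original chains mix rapidly for all row and column sums. We convert this inequality into a variance bound. We then identify the configurations for which that bound is too large and show that their contributions either cancel or are negligible.

Section II defines the two chains and states the main theorem. Section III develops the variance bound and describes large groups of rows with equal sums. Sections IV and V treat the Curveball algorithm and the switching method. Section VI gives examples, including one that attains the bounds, and Sec. VII concludes.

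## II. THE ALGORITHMS WITHOUT FAILED MOVES

### A. Description and main result

Let $\Omega$ be the set of binary $n\times m$ matrices with row sums $r_i$ and column sums $c_y$, and assume $|\Omega|\ge2$. The symbols $\mathbb P$, $\mathbb E$, and $\operatorname{Var}$ refer to the uniform distribution $\pi$ on $\Omega$. We write $X\lesssim Y$ if $X\le KY$ for an absolute constant $K$. A row or column is *free* if it is not the same in all matrices of $\Omega$. There are $n_*$ free rows and $m_*$ free columns.

We identify row $i$ of $A$ with the set $A_i$ of columns in which it has a one. A *trade* between rows $i$ and $j$ keeps $A_i\cap A_j$ in both rows and redistributes their symmetric difference uniformly at random, preserving the row sums. A trade between two fixed rows preserves $\pi$. It can change the matrix exactly when neither row contains the other, and we then call the rows *neighbors*.

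A *checkerboard* is a $2\times2$ submatrix whose row and column sums all equal one. A *switch* replaces it by the opposite checkerboard. Switches, and hence trades, connect $\Omega$ [13].

Let $p(A)$ be the number of pairs of neighbors and $s(A)$ the number of checkerboards, and put
$$\mu=\mathbb E p,\qquad \nu=\mathbb E s.$$

The Curveball algorithm without failed moves performs a trade on a uniformly chosen pair of neighbors. The switching method without failed moves switches a uniformly chosen checkerboard. Both chains are irreducible. For the first chain $p(A)P_{AB}$ is symmetric in $A$ and $B$, whether or not shuffles that return the same rows are also discarded [7]. For the second, $s(A)P_{AB}$ is symmetric. The stationary distributions are therefore $\pi_{\rm tr}=p\pi/\mu$ and $\pi_{\rm sw}=s\pi/\nu$. Their total variation distances from $\pi$ are
$$d(\pi_{\rm tr},\pi)=\frac{\mathbb E|p-\mu|}{2\mu},\qquad d(\pi_{\rm sw},\pi)=\frac{\mathbb E|s-\nu|}{2\nu}.\tag{1}$$

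**Theorem II.1.** For all row and column sums with $|\Omega|\ge2$,
$$d(\pi_{\rm tr},\pi)\lesssim\mu^{-1/4}\lesssim n_*^{-1/4},\qquad d(\pi_{\rm sw},\pi)\lesssim\nu^{-1/4}\lesssim(n_*+m_*)^{-1/4}.$$
Moreover, there is a sequence of row and column sums for which $\mu,\nu,n_*,m_*$ have the same order and tend to infinity, and both distances are $\gtrsim n_*^{-1/4}$.

In particular, these bounds apply to the error in the probability of any event, such as the $p$ value of a test. Since $|\Omega|\le2^{n_*m_*}$, the bias of the switching method tends to zero whenever $|\Omega|\to\infty$.

### B. Elementary properties

Conditional on the entries outside a submatrix, that submatrix is uniform among those with its row and column sums. We use this repeatedly, together with two symmetries. *Complementation*, the exchange of zeros and ones, preserves $p$ and $s$ and reverses the order of the sums. *Transposition* preserves $s$.

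For sets $U,V$ of columns, put
$$k(U,V)=\min(|U\setminus V|,|V\setminus U|)=\min(|U|,|V|)-|U\cap V|,$$
and write $k_{ij}=k(A_i,A_j)$. Rows $i$ and $j$ are neighbors exactly when $k_{ij}\ge1$, and they contain at least $k_{ij}^2$ checkerboards. If $r_i\ge r_j$, then $k_{ij}=|A_j\setminus A_i|$. For fixed $U$, the quantities
$$\sum_i k(A_i,U)=\sum_i\min(r_i,|U|)-\sum_{y\in U}c_y\tag{2}$$
and
$$L=\sum_{i<j}k_{ij}=\sum_{i<j}\min(r_i,r_j)-\sum_y\binom{c_y}{2}$$
are constant on $\Omega$. Since $L\le s(A)$ for every $A$, we have $L\le\nu$.

Suppose that row $h$ has no neighbor in some matrix $A$. Then (2) with $U=A_h$ vanishes throughout $\Omega$, so row $h$ always equals $U$ and is not free. The same argument applies to columns. Hence, for every $A\in\Omega$,
$$2\le n_*\le2p(A)\le2s(A),\qquad m_*\le2s(A).\tag{3}$$
This proves the second inequality in each bound of Theorem II.1.

**Lemma II.2.** Let $i\ne j$ and $r_i\ge r_j$.

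(a) Fix a column $y$. Let $\mathcal E$ be an event that prescribes some zeros in row $i$ and some ones in row $j$, all outside column $y$, together with any conditions on the other rows. Then
$$\mathbb P(\mathcal E,\,A_{iy}=0)\le\mathbb P(\mathcal E,\,A_{jy}=0).$$

(b) After a trade, a given element of $A_i\cup A_j$ lies in row $i$ with probability at least $1/2$. If $r_i>r_j$, two given elements both do so with probability at least $1/4$.

*Proof.* Fix the other rows. The symmetric difference $D$ is then fixed. Row $j$ receives a uniform $k$-subset of it, and row $i$ receives the remaining $l=k+r_i-r_j$ elements.

For (a), the two events coincide if $y\notin D$. Otherwise, $\mathcal E$ is either impossible or says that row $j$ receives $a$ specified elements of $D\setminus\{y\}$. Given this, row $j$ also receives $y$ with probability $(k-a)/(k+l-a)\le1/2$.

For (b), use $l/(k+l)\ge1/2$ and, when $l>k$ and $|D|\geq2$, also $(l-1)/(k+l-1)\ge1/2$. ■

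## III. ESTIMATES FOR ARBITRARY ROW AND COLUMN SUMS

### A. A variance bound

For a row pair $\theta$, let $H_\theta f$ be the mean of $f$ after a trade on $\theta$, and put $R_\theta=1-H_\theta$. These are orthogonal projections for the inner product $\langle f,g\rangle=\mathbb E[fg]$.

The next lemma is due to Fu, Qin, and Wang [12, Theorem 5.1 and the proof of Lemma 4.1]. We include a proof. It keeps their coupling and replaces their harmonic analysis by a symmetry argument.

**Lemma III.1.** If $\theta$ and $\theta'$ are disjoint, then $\langle R_\theta g,R_{\theta'}g\rangle\ge0$. For every set $T$ of three rows,
$$\sum_{\theta\ne\theta'\subset T}\langle R_\theta g,R_{\theta'}g\rangle\ge0.$$

*Proof.* Trades on disjoint pairs commute, so $R_\theta R_{\theta'}$ is an orthogonal projection. This gives the first claim.

For the second, fix the rows outside $T=\{1,2,3\}$ and let $H=(H_{12}+H_{13}+H_{23})/3$. It suffices to show that every nonconstant eigenfunction $f$ of $H$ has eigenvalue $\rho\le2/3$. Indeed, $Q_T=\sum_{\theta\subset T}R_\theta=3(1-H)$ then has no eigenvalue in $(0,1)$, and the sum in the lemma is $\langle g,(Q_T^2-Q_T)g\rangle\ge0$.

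Let $\sigma$ exchange two columns of the three-row matrix that have equal sums. It commutes with each $H_\theta$. In any state $A$ these two columns agree in some row. If $\theta$ consists of the other two rows, then $H_\theta f(A)=H_\theta f(\sigma A)$. Therefore
$$\rho\,\|f-f\circ\sigma\|_\infty\le\tfrac23\|f-f\circ\sigma\|_\infty.$$
We may thus assume that $f$ is invariant under all such $\sigma$.

Let $a_i$ count the columns whose only one is in row $i$, and $b_i$ those whose only zero is in row $i$. The differences $\delta_i=a_i-b_i$ and the sum $b_1+b_2+b_3$ are fixed, and $f$ is a function of $b$. The law of $b$ is proportional to $\prod_i1/[b_i!(b_i+\delta_i)!]$. A trade on $\{i,j\}$ resamples $(b_i,b_j)$ given their sum.

Each factor of this law is log-concave. By monotonicity of likelihood ratios, both $b_i$ and $b_j$ increase stochastically when their sum increases by one. Under the quantile coupling of $b_i$, exactly one of them therefore increases by one.

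Call two count vectors adjacent if they differ by moving one unit between two coordinates. The trade on those coordinates can be coupled so that the vectors become equal. The other two trades can be coupled so that they stay adjacent. Thus $H$ multiplies the largest difference of $f$ between adjacent vectors by at most $2/3$, and $\rho\le2/3$. ■

We now derive an inequality of Efron–Stein type [14]. The proof combines the expansion of the squared generator used in Refs. [12,15] with the usual $L^2$ argument for inequalities of Brascamp–Lieb type [16].

**Lemma III.2.** Let $f=\sum_if_i+\sum_{i<j}f_{ij}$, where $f_i$ depends only on row $i$, and $f_{ij}=f_{ji}$ only on rows $i$ and $j$. Put $F_i=f_i+\sum_{j\ne i}f_{ij}$. Then
$$\sqrt{\operatorname{Var}f}\le\Big(2\sum_i\operatorname{Var}F_i\Big)^{1/2}+\Big(\sum_{i<j}\|R_{ij}f_{ij}\|^2\Big)^{1/2}.$$
The same holds with columns in place of rows.

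*Proof.* Let $Q=\sum_\theta R_\theta$ and $Q_i=\sum_{\theta\ni i}R_\theta$. Since trades connect $\Omega$, there is a function $g$ with $Qg=f-\mathbb Ef$.

Let $S_0,S_1,S_2$ be the sums of $\langle R_\theta g,R_{\theta'}g\rangle$ over ordered pairs $(\theta,\theta')$ with zero, one, and two common rows. By Lemma III.1 all three are nonnegative, and their sum is $\|Qg\|^2=\operatorname{Var}f$. Consequently
$$\sum_i\|Q_ig\|^2=S_1+2S_2\le2\operatorname{Var}f,\qquad\sum_\theta\|R_\theta g\|^2=S_2\le\operatorname{Var}f.$$
The operator $R_\theta$ annihilates every term that involves no row of $\theta$. Hence
$$\operatorname{Var}f=\langle Qf,g\rangle=\sum_i\langle F_i-\mathbb EF_i,Q_ig\rangle-\sum_{i<j}\langle R_{ij}f_{ij},R_{ij}g\rangle.$$
The Cauchy–Schwarz inequality completes the proof. ■

A *position* is a set of four entries given by two rows and two columns.

**Corollary III.3.** Let $f$ count the checkerboards in a fixed family of positions. Let $W$ count the ordered pairs of these checkerboards, equal or distinct, that share an entry. Then $\operatorname{Var}f\le81\,\mathbb EW$.

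*Proof.* Lemma III.2 implies $\operatorname{Var}f\le3\sum_i\operatorname{Var}F_i+3\sum_{i<j}\operatorname{Var}f_{ij}$. Apply this to the rows, and then apply its column version to each $F_i$ and $f_{ij}$. We obtain
$$\operatorname{Var}f\le9\sum_{I,J}\mathbb Ef_{I,J}^2.$$
Here $I$ and $J$ are sets of one or two rows and columns, respectively, and $f_{I,J}$ counts the checkerboards of the family that contain $I\times J$. Each overlapping pair is counted at most nine times. ■

### B. Large classes of rows

A *class* $C$ consists of all rows with a given sum $r_C$, and $N_C$ denotes its size. Order the columns by nonincreasing sum and let $M_C$ be the set of the first $r_C$ columns. These sets are nested. We call $M_C$ the *standard row* of $C$, and call a row of $C$ *standard* if it equals $M_C$. For any row $v$, put
$$\kappa_v^C=k(A_v,M_C),\qquad\Phi_C=\sum_{v=1}^n\kappa_v^C.$$
By (2), $\Phi_C$ is constant on $\Omega$; it is an entry of Ryser's structure matrix [13]. In every matrix, at most $\Phi_C$ rows of $C$ are nonstandard.

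Fix a number $\lambda\ge\mu$, put $t=5\sqrt\lambda$, and call $C$ *large* if $N_C>t$. We write $(x)_j=x(x-1)\cdots(x-j+1)$.

**Lemma III.4.** The large classes satisfy
$$\sum_{C\text{ large}}N_C\Phi_C\le6\lambda,\qquad\Phi_C\le\min(N_C/4,\,t).\tag{4}$$
If $C$ is large, $r_{C'}\le r_C\le r_v$, and $j\ge1$, then
$$\mathbb E\,(\kappa_v^C)_{j+1}\le\frac{\Phi_C}{N_C}\,\mathbb E\,(\kappa_v^C)_j,\tag{5}$$
$$\mathbb E\big[\kappa_v^{C'}(\kappa_v^C-1)\big]\le\frac{\Phi_C}{N_C}\,\mathbb E\kappa_v^{C'}.\tag{6}$$

*Proof.* Each $k_{ij}$ is a sum of indicators, one for each column. Lemma III.2 gives $\operatorname{Var}k_{ij}\le2\mathbb Ek_{ij}$, so the second moment inequality yields
$$\mathbb P(k_{ij}\ge1)\ge\frac{\mathbb Ek_{ij}}{\mathbb Ek_{ij}+2}.\tag{7}$$

Let $h\ne h'$ belong to a large class $C$. Since $N_C\ge6$, the class contains more than $10\lambda$ pairs. By symmetry $\mathbb P(k_{hh'}\ge1)<1/10$, and (7) gives $\mathbb Ek_{hh'}<1$.

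For a third row $v$ with $r_v\ge r_C$, apply Lemma II.2(a) to rows $v,h'$ with $\mathcal E=\{A_{hy}=1\}$ and sum over $y$. This gives $\mathbb Ek_{vh}\le\mathbb Ek_{h'h}<1$. Complementation gives the same bound when $r_v<r_C$. By (7), $\mathbb Ek_{vh}\le3\,\mathbb P(k_{vh}\ge1)$ for all $v$.

Among sets of size $r_C$, the set $M_C$ minimizes (2). Thus
$$\Phi_C\le\sum_v\mathbb Ek_{vh}\le3\,\mathbb Ed_h,$$
where $d_h$ is the number of neighbors of $h$. Summing over all rows in large classes proves the first part of (4). The second follows from $\Phi_C\le6\lambda/N_C$ and $N_C>5\sqrt\lambda$.

Now fix a set $Y$ of columns and let $\mathcal E=\{A_v\cap Y=\emptyset\}$. For $y\in M_C\setminus Y$ and $h\in C$, Lemma II.2(a) gives $\mathbb P(\mathcal E,A_{vy}=0)\le\mathbb P(\mathcal E,A_{hy}=0)$. This is trivially true for $h=v$ as well. Summing over $y$ and $h$, we find
$$N_C\,\mathbb E\big[\mathbf 1_{\mathcal E}\,|M_C\setminus(A_v\cup Y)|\big]\le\Phi_C\,\mathbb P(\mathcal E).$$
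Sum over ordered $j$-tuples $Y$ of distinct elements of $M_C$ to obtain (5), and over singletons $Y\subseteq M_{C'}$ to obtain (6). ■

## IV. THE BIAS OF THE CURVEBALL ALGORITHM

Applied directly to $p$, Lemma III.2 gives $\operatorname{Var}p\le2\sum_v\operatorname{Var}d_v$. This bound can be of order $\mu^2$, because a nonstandard row in a large class has many neighbors. We will cancel this effect by subtracting the constant $\sum N_C\Phi_C$. First we bound the contribution of neighbors that lie in different classes.

**Lemma IV.1.** Let $U$ count the triples $(v,a,b)$ such that $a$ and $b$ are neighbors of $v$ and $r_v\ge r_a>r_b$. Then $\mathbb EU\lesssim\sqrt{\mu\,\mathbb Ep^2}$.

*Proof.* Take four distinct rows with $r_v\ge r_a>r_b\ge r_c$. Let $\mathcal S$ be the event that $a,b,c$ are all neighbors of $v$. Let $\mathcal M$ be the event that the four rows can be split into two pairs of neighbors. We claim that $\mathbb P(\mathcal S)\le9\,\mathbb P(\mathcal M)$.

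On $\mathcal S\setminus\mathcal M$ no two of $a,b,c$ are neighbors, so $A_c\subseteq A_b\subseteq A_a$. Choose $y\in A_c\setminus A_v$ and perform two trades.

First trade $v$ and $a$. With probability at least $1/2$, the element $y$ moves from $a$ to $v$. The two rows remain neighbors, so row $a$ now contains some $x$ that row $v$ lacks.

Next trade $a$ and $b$. With probability at least $1/4$, both $x$ and $y$ end in row $a$. We then have $x\in A_a\setminus A_v$ and $y\in A_c\setminus A_b$. Since $r_a\le r_v$ and $r_c\le r_b$, the event $\mathcal M$ holds. Both trades preserve $\pi$, so $\mathbb P(\mathcal S\setminus\mathcal M)\le8\,\mathbb P(\mathcal M)$, proving the claim.

For neighbors $v,a$ with $r_v\ge r_a$, let $\tau_{va}$ count the neighbors $b$ of $v$ with $r_b<r_a$. There are at most $2p$ such ordered pairs, and $U=\sum\tau_{va}$. At most $p^2$ sets of four rows satisfy $\mathcal M$, so the claim gives $\mathbb E\sum(\tau_{va})_2\lesssim\mathbb Ep^2$. Using $\tau^2\le2(\tau)_2+1$ and the Cauchy–Schwarz inequality,
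$$(\mathbb EU)^2\le2\mu\;\mathbb E\sum\tau_{va}^2\lesssim\mu\,\mathbb Ep^2.\qquad■$$

**Theorem IV.2.** For all row and column sums with $|\Omega|\ge2$, we have $\operatorname{Var}p\lesssim\mu^{3/2}$.

*Proof.* Define large classes using $\lambda=\mu$. Apply Lemma III.2 with
$$f_{ij}=\mathbf 1\{k_{ij}\ge1\},\qquad f_v=-\sum_{C\text{ large}}N_C\kappa_v^C.$$
Then $f-p$ is constant and $R_{ij}f_{ij}=0$, so $\operatorname{Var}p\le2\sum_v\mathbb EF_v^2$.

Let $d_v^C$ be the number of neighbors of $v$ in $C$. We have $F_v=\sum_CX_v^C$, where $X_v^C=d_v^C-N_C\kappa_v^C$ for large classes and $X_v^C=d_v^C$ otherwise. We claim that
$$|X_v^C|\le\min(d_v^C,t)+\mathbf 1\{C\text{ large}\}\,N_C(\kappa_v^C-1)_+.\tag{8}$$
This is clear if $C$ is not large. If $C$ is large and $\kappa_v^C=0$, only nonstandard rows of $C$ can be neighbors of $v$, so $d_v^C\le\Phi_C\le t$. If $\kappa_v^C\ge1$, all standard rows of $C$ are neighbors of $v$. By (4), $0\le N_C-d_v^C\le\Phi_C\le\min(d_v^C,t)$, which gives (8).

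By complementation, it suffices to bound the sum of (8) over classes with $r_C\le r_v$. Let $G_v$ and $Y_v$ be the sums of its first and second terms over these classes. Separating equal and distinct classes gives
$$\sum_vG_v^2\le t\sum_vd_v+2U=2tp+2U.$$
For $r_{C'}\le r_C\le r_v$ we have $\kappa_v^{C'}\le\kappa_v^C$. Thus (6) gives
$$\mathbb EY_v^2\le2\sum N_CN_{C'}\,\mathbb E\big[\kappa_v^{C'}(\kappa_v^C-1)\big]\le2\sum\Phi_CN_{C'}\,\mathbb E\kappa_v^{C'},$$
where the sums run over large classes with $r_{C'}\le r_C\le r_v$. After summing over $v$, the terms with $C'=C$ contribute at most $2\sum_CN_C\Phi_C^2\le12t\mu$.

Suppose that $C'\ne C$. Since $\kappa\le\mathbf 1\{\kappa\ge1\}+(\kappa)_2$, equations (4) and (5) give $\mathbb E\kappa_v^{C'}\le\frac43\mathbb P(\kappa_v^{C'}\ge1)$. When $\kappa_v^{C'}\ge1$, all standard rows of both classes are neighbors of $v$. Then $d_v^C\ge3\Phi_C$ and $d_v^{C'}\ge\frac34N_{C'}$, so
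$$\Phi_CN_{C'}\,\mathbb E\kappa_v^{C'}\le\mathbb E\big[d_v^Cd_v^{C'}\big].$$
These terms therefore contribute at most $2\mathbb EU$ in total.

Lemma IV.1 now yields
$$\operatorname{Var}p\lesssim\mu^{3/2}+\sqrt{\mu\,\mathbb Ep^2}\lesssim\mu^{3/2}+\sqrt{\mu\operatorname{Var}p}.$$
Since $\mu\ge1$, the theorem follows. ■

Together with (1), this proves the Curveball bound in Theorem II.1.

## V. THE BIAS OF THE SWITCHING METHOD

The analog of Theorem IV.2 for $s$ is false, as Sec. VI B shows. We instead prove that $\mathbb E|s-\nu|\lesssim\nu^{3/4}$.

Throughout this section $\lambda=\nu$ and $t=5\sqrt\nu$. Since $s$ bounds the number of neighboring pairs of both rows and columns, Lemma III.4 applies to both. We may thus speak of large column classes and their standard columns.

### A. Overlapping checkerboards

We use three kinds of submatrix, each up to reordering of rows and columns.

- A *fork* is a $3\times2$ submatrix whose rows are all $(1,0)$ or $(0,1)$, with both occurring.
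- A *triangle* is a $3\times3$ permutation matrix or its complement.
- A *wheel* is a $3\times3$ submatrix with row sums $(2,1,1)$ and column sums $(2,1,1)$, or its complement. There are five matrices with these sums.

Two distinct checkerboards with a common entry span a fork, a transposed fork, a triangle, or a wheel. This is clear if they share both columns or both rows. Otherwise, up to reordering and complementation, they span
$$\begin{pmatrix}1&u&0\\w&1&0\\0&0&1\end{pmatrix},$$
which is a triangle if $u=w=0$ and a wheel otherwise. To apply Corollary III.3 we need to count these submatrices.

Let $s_{ij}$ be the number of checkerboards in rows $i$ and $j$. In rows $1,2,3$, with $a_i$ as in the proof of Lemma III.1, there are $a_1a_2a_3\le\sqrt{s_{12}s_{13}s_{23}}$ permutation submatrices. The same bound holds for their complements. For the symmetric matrix $G=(\sqrt{s_{ij}})$ with zero diagonal, we obtain
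$$\#\{\text{triangles}\}\le\operatorname{tr}G^3\le(\operatorname{tr}G^2)^{3/2}=(2s)^{3/2}.\tag{9}$$

Call a fork *mixed* if its rows do not all belong to one class.

**Lemma V.1.** The expected number of mixed forks is $\lesssim\nu^{3/2}$.

*Proof.* Label the rows of a mixed fork so that $r_i\ge r_h\ge r_j$. By complementation it suffices to consider $r_h>r_j$. The three arrangements of a fork are equally likely. At the cost of a factor of three, we may assume that on its columns $(y,z)$ row $h$ reads $(0,1)$, while rows $i$ and $j$ read $(1,0)$.

For each such checkerboard $(i,h,y,z)$, let $\tau$ count the possible rows $j$. There are at most $2s$ of these checkerboards.

Suppose that two distinct rows $j,j'$ are counted, with $r_j\ge r_{j'}$. Trade $h$ and $j$. With probability at least $1/4$, both $y$ and $z$ end in row $h$. Then $z\in A_h\setminus A_i$ and $y\in A_{j'}\setminus A_j$. In any matrix there are at most $2L$ triples $(i,h,z)$ with $r_i\ge r_h$ and $z\in A_h\setminus A_i$, and the same bound applies to $(j,j',y)$. Since the trade preserves $\pi$,
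$$\mathbb E\sum(\tau)_2\le2\cdot4\,(2L)^2\le32\nu^2.$$
As in Lemma IV.1, the Cauchy–Schwarz inequality gives $\mathbb E\sum\tau\lesssim\nu^{3/2}$. ■

**Lemma V.2.** For any nonempty $\Omega$ and any row $h$, we have $\mathbb E\big(\sum_jk_{hj}\big)^2\le20\,\mathbb Es$.

*Proof.* Let $\alpha$ count the pairs $(j,y)$ with $r_j\le r_h$ and $y\in A_j\setminus A_h$. By complementation it suffices to prove $\mathbb E\alpha^2\le5\,\mathbb Es$. Expand $\alpha^2$ as a sum over two such pairs, $(j,y)$ and $(j',y')$.

The terms with $j=j'$ contribute at most $\sum_jk_{hj}^2\le s$.

If $j\ne j'$ and $y=y'$, name the rows so that $r_j\ge r_{j'}$. By Lemma II.2(a), the probability of the term is at most
$$\mathbb P(A_{hy}=0,\,A_{j'y}=1)\le\mathbb P(A_{jy}=0,\,A_{j'y}=1).$$
These terms contribute at most $2L\le2\,\mathbb Es$.

If $j\ne j'$ and $y\ne y'$, apply Lemma II.2(a) to rows $h,j$ in column $y'$, and then to rows $h,j'$ in column $y$. This gives
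$$\mathbb P(A_{hy}=A_{hy'}=0,\ A_{jy}=A_{j'y'}=1)\le\mathbb P(A_{j'y}=A_{jy'}=0,\ A_{jy}=A_{j'y'}=1).$$
The last event describes a checkerboard, so these terms contribute at most $2\,\mathbb Es$. ■

Consider a wheel with sums $(2,1,1)$ on rows $(i,h,j)$ and on columns $(y,z,x)$. Call it *row-standard* if $h$ and $j$ belong to the same large class and its standard row reads $(1,0,0)$ on $(y,z,x)$. For a complemented wheel we require $(0,1,1)$ instead. *Column-standard* wheels are defined by transposition.

**Lemma V.3.** We have $\mathbb Es^2\lesssim\nu^2$. The expected number of wheels that are not row-standard is $\lesssim\nu^{3/2}$. The same holds for wheels that are not column-standard.

*Proof.* By symmetry we consider the row condition and uncomplemented wheels, labeled so that $r_h\ge r_j$. The five arrangements of a wheel are equally likely, and being row-standard does not depend on the arrangement. At the cost of a factor of five, we count only
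$$\begin{array}{c|ccc}&y&z&x\\\hline i&1&0&1\\h&0&1&0\\j&1&0&0\end{array}$$

Fix the checkerboard on rows $(i,h)$ and columns $(z,x)$, for which there are $2s$ choices. We count the pairs $(j,y)$ that complete it. Let $A'$ be the matrix with columns $z$ and $x$ deleted, and put $\alpha'=\sum_jk(A'_h,A'_j)$. For an admissible row $j$ we have $|A'_j|=r_j$ and $|A'_h|=r_h-1$. The number of choices of $y$ is thus at most
$$|A'_j\setminus A'_h|=k(A'_h,A'_j)+\mathbf 1\{r_j=r_h\}.$$
Every row of a wheel is free, so there are at most $\alpha'+n_*$ completions.

At most $\alpha'+t$ completions are not row-standard. To see this, we need only consider rows $j$ in the class $C$ of $h$.

- If $C$ is not large, there are at most $t$ such rows.
- If $C$ is large and $M_C$ contains $z$ or $x$, then $j$ is nonstandard. There are at most $\Phi_C\le t$ such rows.
- In the remaining case we must have $y\in A_j\setminus M_C$. There are at most $\Phi_C\le t$ such pairs $(j,y)$.

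The columns $z$ and $x$ determine whether the checkerboard is present. Given these columns, $A'$ is uniform with its own row and column sums. Lemma V.2 bounds the conditional mean of $(\alpha')^2$ by 20 times that of $s(A')\le s(A)$. Summing over the checkerboards gives $\mathbb E\sum(\alpha')^2\le40\,\mathbb Es^2$, and hence
$$\mathbb E\sum\alpha'\lesssim\sqrt{\nu\,\mathbb Es^2}.\tag{10}$$

Now apply Corollary III.3 to all positions. There are at most $sn_*$ forks and $sm_*$ transposed forks. Using (3), (9), (10), and the bound $\alpha'+n_*$, we obtain
$$\mathbb Es^2\lesssim\nu^2+(\mathbb Es^2)^{3/4}+\sqrt{\nu\,\mathbb Es^2}.$$
Since $\nu\ge1$, this implies $\mathbb Es^2\lesssim\nu^2$. Substituting into (10) and using the bound $\alpha'+t$ proves the remaining claims. ■

### B. Proof of the bound

We divide the positions into four types, which do not depend on $A$.

1. A position is of *row type* if both rows belong to one large class $C$ and $M_C$ contains exactly one of its columns.
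2. *Column type* is defined by transposition.
3. Any other position is *crossed* if it can be labeled $\{i,h\}\times\{y,z\}$ as follows. Row $h$ and column $z$ belong to large classes. For some $\epsilon\in\{0,1\}$, the corresponding standard row reads $(\epsilon,1-\epsilon)$ on $(y,z)$, and the standard column reads $(\epsilon,1-\epsilon)$ on $(i,h)$.
4. All remaining positions are *ordinary*.

No position has both of the first two types. If one did, at least $3N_C/4$ rows would read $(1,0)$ on its two columns, suitably ordered. These columns have equal sums, so equally many rows would read $(0,1)$. Every matrix would then have $s\ge9N_C^2/16>\nu$, which is impossible.

We may therefore write $s=s_{\rm row}+s_{\rm col}+s_{\rm cr}+s_{\rm ord}$.

**Lemma V.4.** We have $\operatorname{Var}s_{\rm ord}\lesssim\nu^{3/2}$ and $\mathbb Es_{\rm cr}\lesssim\nu^{1/2}$.

*Proof.* For the first bound, use Corollary III.3. Pairs of equal checkerboards contribute at most $\nu$. Triangles contribute $\lesssim\nu^{3/2}$ by (9) and Lemma V.3, and mixed forks do so by Lemma V.1.

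Consider a fork that lies in one class $C$ and contains a given ordinary checkerboard. If $C$ is not large, there are at most $t$ choices for its third row. If $C$ is large, then $M_C$ contains both columns or neither. The third row is nonstandard, so there are again at most $t$ choices. These forks contribute $\lesssim t\nu$. Transposed forks are treated in the same way.

Finally, a wheel that is both row-standard and column-standard contains no ordinary checkerboard. In the uncomplemented case, the block $\{h,j\}\times\{z,x\}$ contains at most a single one, so it is not a checkerboard. The other eight positions are of the first three types. The complemented case is the same. Lemma V.3 bounds all remaining wheels, proving the first claim.

For the second, let $u_h$ be the number of entries in which a row $h$ of a large class differs from its standard row. Define $u'_z$ similarly for columns. The two checkerboards at a crossed position are equally likely. In the one with $A_{hz}=\epsilon$, row $h$ differs from its standard row at both $y$ and $z$, and column $z$ differs from its standard column at both $i$ and $h$. The number of these checkerboards is at most
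$$\sum_{(h,z)}u_hu'_z\le\frac12\sum_hu_h^3+\frac12\sum_z(u'_z)^3,$$
where the first sum is over entries that differ from both standards. For $h\in C$ we have $u_h=2\kappa_h^C$, and (5) gives $\mathbb Eu_h^3\lesssim\mathbb E\kappa_h^C$. By (4), the expected sum over rows is $\lesssim\sum_{C\text{ large}}\Phi_C\le6\nu/t$. The same holds for columns. ■

**Lemma V.5.** We have $\operatorname{Var}s_{\rm row}\lesssim\nu^{3/2}$ and $\operatorname{Var}s_{\rm col}\lesssim\nu^{3/2}$.

*Proof.* By transposition it suffices to consider $s_{\rm row}$. All classes in this proof are large. For $v\in C$ write $\kappa_v=\kappa_v^C$.

For $v,h\in C$, let $e_{vh}$ count the pairs $y\in M_C$, $z\notin M_C$ on which row $v$ reads $(0,1)$ and row $h$ reads $(1,0)$. Then $s_{\rm row}=\sum_C\sum_{v,h\in C}e_{vh}$. Also $0\le e_{vh}\le\kappa_v^2$, with equality on the right if $h$ is standard. We have
$$s_{\rm row}-\sum_CN_C\Phi_C=T_1-T_2-T_3,$$
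where
$$T_1=\sum_C\sum_{v\in C}N_C(\kappa_v)_2,\qquad T_2=\sum_C\sum_{v,h\in C}(\kappa_v^2-e_{vh}),\qquad T_3=\sum_C\sum_{v\notin C}N_C\kappa_v^C.$$
We apply Lemma III.2 to each term.

For $T_1$, use $[(\kappa)_2]^2=(\kappa)_4+4(\kappa)_3+2(\kappa)_2$. By (5), $\mathbb E[(\kappa_v)_2]^2\lesssim(\Phi_C/N_C)\,\mathbb E\kappa_v$. Hence
$$\operatorname{Var}T_1\lesssim\sum_CN_C\Phi_C^2\le6t\nu.$$

The terms of $T_2$ are nonnegative, so Lemma III.2 gives $\operatorname{Var}T_2\lesssim\sum_v\mathbb EF_v^2$. For $v\in C$,
$$F_v\le\Phi_C\kappa_v^2+\mathbf 1\{\kappa_v\ge1\}\sum_{h\in C}\kappa_h^2.$$
At most $\Phi_C$ of the $\kappa_h$ are nonzero, so $\sum_{v\in C}F_v^2\le4\Phi_C^2\sum_{v\in C}\kappa_v^4$. By (5), $\mathbb E\kappa_v^4\lesssim\mathbb E\kappa_v$. Thus $\operatorname{Var}T_2\lesssim\sum_C\Phi_C^3\le6t\nu$.

For $T_3$, complementation reduces the problem to bounding $\sum_v\mathbb EZ_v^2$, where $Z_v=\sum_{C:\,r_C<r_v}N_C\kappa_v^C$. By (6),
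$$\mathbb EZ_v^2\le\frac52\sum_{r_{C'}\le r_C<r_v}N_CN_{C'}\,\mathbb E\kappa_v^{C'}.$$
For each term, fix $z\in A_v\setminus M_C$, which exists because $r_v>r_C$. Take any $y\in M_{C'}\setminus A_v$ and any two distinct standard rows $h\in C$ and $h'\in C'$. The rows $v,h,h'$ and columns $y,z$ form a mixed fork. There are $\kappa_v^{C'}$ choices of $y$ and at least $N_CN_{C'}/5$ unordered pairs $\{h,h'\}$. Different choices of $(v,\{h,h'\},y)$ give different forks. Lemma V.1 therefore gives $\operatorname{Var}T_3\lesssim\nu^{3/2}$. ■

Lemmas V.4 and V.5 imply
$$\mathbb E|s-\nu|\le\sqrt{\operatorname{Var}s_{\rm row}}+\sqrt{\operatorname{Var}s_{\rm col}}+\sqrt{\operatorname{Var}s_{\rm ord}}+2\,\mathbb Es_{\rm cr}\lesssim\nu^{3/4}.$$
Together with (1), this proves the switching bound in Theorem II.1.

## VI. EXAMPLES

### A. The exponent is optimal

The counterexample in Ref. [7] has four columns and all row sums equal to two. We use a large matrix of the same kind, with $13q$ rows of sum two and column sums $(8q,8q,5q,5q)$.

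Let $a_1,a_2,a_3$ count the rows $\{1,2\},\{1,3\},\{1,4\}$, and let $b_1,b_2,b_3$ count their complements. The sums force
$$a=(4q,2q,2q)+\xi,\qquad b=(q,2q,2q)+\xi,\qquad\xi_1+\xi_2+\xi_3=0.$$
We have $k_{ij}=2$ for complementary rows and $k_{ij}\le1$ otherwise. The number of complementary pairs is
$$Z=\sum_ia_ib_i=12q^2+q\xi_1+|\xi|^2,$$
and so $p=L-Z$ and $s=L+2Z$.

The probability of $\xi$ is proportional to $\prod_i1/(a_i!b_i!)$. For $\xi=O(\sqrt q)$, Stirling's formula shows that its ratio to the probability of $\xi=0$ is
$$\exp\Big[-\frac{5\xi_1^2+4\xi_2^2+4\xi_3^2}{8q}+o(1)\Big].$$
The linear terms cancel because $4q\cdot q=2q\cdot2q$. Expanding the factorials as products also bounds this ratio, for all $\xi$, by $K\exp[-|\xi|^2/(Kq)]$ with $K$ absolute. Hence $\xi_1/\sqrt q$, and with it $(Z-12q^2)/q^{3/2}$, converges to a nondegenerate normal variable. It follows that $\mathbb E|Z-\mathbb EZ|\gtrsim q^{3/2}$ for large $q$.

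We now add many free rows without changing these fluctuations, using a Tyshkevich-type composition [17]. Form a block matrix whose diagonal blocks are the matrix above and $q^2$ copies of the $2\times2$ identity matrix. Fill all blocks above the diagonal with ones and all blocks below it with zeros.

Rows from different blocks are nested, so every switch takes place within a diagonal block. Since switches connect $\Omega$, the new state space is the product of the state spaces of the blocks. Each small block adds exactly one to both $p$ and $s$. Thus $\mu,\nu,n_*,m_*$ are all of order $q^2$. By (1), both distances are
$$\gtrsim q^{3/2}/q^2\gtrsim n_*^{-1/4}.$$
This completes the proof of Theorem II.1. ■

### B. The number of checkerboards can have a large variance

Take $(q+1)\times(q+1)$ matrices whose row sums and column sums are both $(q,1,\dots,1)$. This is a matrix version of the split-flow network discussed in Ref. [11]. One matrix has a zero in its upper left corner and has $q^2$ checkerboards. Each of the other $q^2$ matrices has $2q-1$ checkerboards. Therefore
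$$\nu\sim2q,\qquad\operatorname{Var}s\sim\frac{\nu^2}{4},\qquad d(\pi_{\rm sw},\pi)=\frac1{2q}-\frac1{q^2+1}.$$
The distance tends to zero, although the mean of $s$ under $\pi_{\rm sw}$ is asymptotically $5\nu/4$. Small errors in probabilities can thus coexist with a large error in the mean of a statistic that is sensitive to rare states.

### C. The Curveball bound requires many free rows

Take row sums $(q+1,2,1)$, one column of sum two, and $q+2$ columns of sum one. The numbers of matrices in which the first column has its zero in row 1, 2, and 3 are
$$q+2,\qquad\tfrac12(q+2)(q+1),\qquad(q+2)(q+1).$$
We have $p=3$ in the last case and $p=2$ otherwise. As $q\to\infty$, the probability of the last case tends to $2/3$ under $\pi$ and to $3/4$ under $\pi_{\rm tr}$. Hence $d(\pi_{\rm tr},\pi)\to1/12$, and $n_*$ cannot be replaced by $n_*+m_*$ in the Curveball bound.

## VII. CONCLUSION

Omitting failed moves biases both the Curveball algorithm and the switching method. We have shown that, for matrices constrained only by their row and column sums, the stationary bias vanishes in total variation as the number of free rows grows. For the switching method, a growing number of free columns also suffices. The worst-case rate is the inverse fourth root, and no regularity of the sums is needed.

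This gives an asymptotic justification for $p$ values computed from long runs of either chain without its failed moves. We have not optimized the constants, so the theorem does not certify a small numerical error for a particular data set. Failed moves should be retained when exact uniformity is required, when few rows are free, or when the mean of a heavy-tailed statistic is of interest. It remains open whether the same rate holds for loopless directed networks and for simple undirected networks.

---

[1] A. R. Rao, R. Jana, and S. Bandyopadhyay, A Markov chain Monte Carlo method for generating random (0,1)-matrices with given marginals, Sankhyā Ser. A **58**, 225 (1996).

[2] G. Strona, D. Nappo, F. Boccacci, S. Fattorini, and J. San-Miguel-Ayanz, A fast and unbiased procedure to randomize ecological binary matrices with fixed row and column totals, Nat. Commun. **5**, 4114 (2014).

[3] A. Zaman and D. Simberloff, Random binary matrices in biogeographical ecology: Instituting a good neighbor policy, Environ. Ecol. Stat. **9**, 405 (2002).

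[4] I. Miklós and J. Podani, Randomization of presence-absence matrices: Comments and new algorithms, Ecology **85**, 86 (2004).

[5] O. D. King, Comment on "Subgraphs in random networks", Phys. Rev. E **70**, 058101 (2004).

[6] Y. Artzy-Randrup and L. Stone, Generating uniformly distributed random networks, Phys. Rev. E **72**, 056708 (2005).

[7] C. J. Carstens, Proof of uniform sampling of binary matrices with fixed row sums and column sums for the fast Curveball algorithm, Phys. Rev. E **91**, 042812 (2015).

[8] N. J. Gotelli and G. L. Entsminger, Swap algorithms in null model analysis, Ecology **84**, 532 (2003).

[9] V. Lehsten and P. Harmand, Null models for species co-occurrence patterns: Assessing bias and minimum iteration number for the sequential swap, Ecography **29**, 786 (2006).

[10] A. C. C. Coolen, A. De Martino, and A. Annibale, Constrained Markovian dynamics of random graphs, J. Stat. Phys. **136**, 1035 (2009).

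[11] E. S. Roberts and A. C. C. Coolen, Unbiased degree-preserving randomization of directed binary networks, Phys. Rev. E **85**, 046103 (2012).

[12] W. Fu, Q. Qin, and G. Wang, Spectral gap for the binary fixed-margin swap chain, arXiv:2606.22636 (2026).

[13] H. J. Ryser, *Combinatorial Mathematics*, Carus Mathematical Monographs Vol. 14 (Mathematical Association of America, 1963).

[14] B. Efron and C. Stein, The jackknife estimate of variance, Ann. Stat. **9**, 586 (1981).

[15] P. Caputo, On the spectral gap of the Kac walk and other binary collision processes, ALEA Lat. Am. J. Probab. Math. Stat. **4**, 205 (2008).

[16] B. Helffer, Remarks on decay of correlations and Witten Laplacians, Brascamp–Lieb inequalities and semiclassical limit, J. Funct. Anal. **155**, 571 (1998).

[17] P. L. Erdős, I. Miklós, and Z. Toroczkai, New classes of degree sequences with fast mixing swap Markov chain sampling, Comb. Probab. Comput. **27**, 186 (2018).
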